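# Inverting the shorth plot

Claude

*Autonomous unpublished manuscript*

**Abstract:** A shorth plot is drawn for finitely many coverage levels. We ask whether these few curves determine the distribution, and whether their empirical versions asymptotically retain all Fisher information in the sample. For a continuous, strictly unimodal density both hold if and only if a subtractive algorithm, applied to the levels, never stops. In particular, two levels suffice exactly when their ratio is irrational and their sum is at most one. The five recommended dyadic levels fail on both counts. For continuous densities with finitely many strictly monotone pieces, two sufficiently small levels with irrational ratio suffice. For a smooth unimodal density with nonzero derivative off the mode, and a suitable pair of levels, we reconstruct the empirical distribution function from two curves with uniform error $O(n^{-2/3}\log^2 n)$.

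**JEL codes:** C13, C14.
**Key words:** Coverage level, Fine–Wilf theorem, Fisher information, identifiability, shorth.

## 1 Introduction

A graphical display replaces the data by a summary, and one would like to know what is lost. The graph of the empirical distribution function keeps the whole ordered sample. A box & whisker plot keeps a few numbers. For displays between these extremes the loss is less obvious.

The shorth plot of Sawitzki (1994) is such a display. For a coverage level $\alpha$ it shows, as a function of $x$, the length of the shortest interval that contains $x$ and has probability at least $\alpha$. Without the localization at $x$, this length was studied in Grübel (1988) and Einmahl and Mason (1992). Einmahl, Gantner and Sawitzki (2008, 2010) proved that, for unimodal densities under regularity conditions, the empirical plot converges to the theoretical one at rate $n^{-1/2}$. The 2008 paper recommends drawing the levels $1/8$, $1/4$, $1/2$, $3/4$, $7/8$.

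That theory leads from the distribution to the plot. We study the way back. If all levels are available, the density can be read off by letting $\alpha\downarrow0$. With finitely many levels the answer depends on their arithmetic. For strictly unimodal densities, two well-chosen curves determine the distribution and asymptotically lose no Fisher information. The five dyadic curves of a normal distribution, in contrast, are shared by a density with at least seven modes. Their empirical versions, even when known exactly, lose a positive fraction of the information about a normal mean.

Section 2 characterizes the sets of levels that determine a strictly unimodal distribution and gives a sufficient condition in the multimodal case. Section 3 treats the empirical plot. Examples and a discussion follow in Sections 4 and 5, and the proofs are collected in Section 6.

We now fix the notation. Let $X_1,\dots,X_n$ be independent with law $P$ and distribution function $F$. Throughout, $F$ has a density $f$ that is positive and continuous on an interval $\mathcal S=(x_*,x^*)$, possibly unbounded, and zero elsewhere. Write $Q=F^{-1}$, with $Q(0)=x_*$ and $Q(1)=x^*$, and $q=Q'=1/(f\circ Q)$. The empirical measure, empirical distribution function and order statistics are $P_n$, $F_n$ and $X_{(j)}$. Let $A$ be a fixed, finite, nonempty subset of $(0,1)$.

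**Definition 1 (Sawitzki, 1994)** *The shorth plot of a probability distribution $G$ at the levels $A$ consists of the curves*
$$S^G_\alpha(x)=\min\{|I|: I \text{ a closed interval},\ x\in I,\ G(I)\ge\alpha\},\qquad x\in\mathbb R,\ \alpha\in A .$$

Single points count as intervals, and the minimum exists by compactness. We write $S_\alpha$ when $G=P$ and $S_{n,\alpha}$ when $G=P_n$. Three properties follow directly from the definition.

- *Continuity:* $|S^G_\alpha(x)-S^G_\alpha(y)|\le|x-y|$.
- *Quantile form:* With $D_\alpha(v)=Q(v+\alpha)-Q(v)$,
$$S_\alpha(Q(u))=\min\{D_\alpha(v):v\in[u-\alpha,u]\cap[0,1-\alpha]\},\qquad 0<u<1.\tag{1}$$
- *Empirical form:* With $k=\lceil n\alpha\rceil-1$ and the *windows* $I_j=[X_{(j)},X_{(j+k)}]$,
$$S_{n,\alpha}(x)=\min_{1\le j\le n-k}\{|I_j|+\operatorname{dist}(x,I_j)\}.\tag{2}$$

## 2 Resolving Sets of Levels

**Definition 2** *Start with $(L,B)=(1,A)$. As long as $a=\min B$ satisfies $2a\le L$, replace $(L,B)$ by*
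$$\big(L-a,\ \{a\}\cup\{b-a:b\in B,\ b>a\}\big).$$
*The set $A$ is called resolving if this algorithm never stops.*

Two levels are *incommensurable* if their ratio is irrational. The main cases are easy to decide.

- *Commensurable levels:* If all levels are integer multiples of some $d>0$, each step reduces $L$ by at least $d$. So $A$ is not resolving. This covers every single level and every finite set of rational levels.
- *Two levels:* $\{\alpha,\beta\}$ is resolving if and only if $\alpha/\beta$ is irrational and $\alpha+\beta\le1$. Indeed, for an incommensurable pair $B=\{a,b\}$ each step preserves $L-a-b$. If this number is nonnegative, the algorithm never stops. If it is negative, the algorithm must stop, because Euclid's algorithm drives $a+b$ to zero while $L$ stays positive.
- *Monotonicity:* A superset of a resolving set is resolving; see Section 6. Hence a set of levels in $(0,1/2]$ is resolving if and only if it contains an incommensurable pair.

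We will use the following assumptions.

**(U)** *For some $\mu\in[x_*,x^*]$, $f$ is strictly increasing on $(x_*,\mu)$ and strictly decreasing on $(\mu,x^*)$.*

**(M)** *$\mathcal S$ splits into finitely many intervals, each of probability at least $\lambda>0$, on each of which $f$ is strictly monotone.*

**(R)** *Either (U) holds and $A$ is resolving, or (M) holds and $A$ contains two incommensurable levels not exceeding $\lambda/4$.*

**Theorem 1** *(a) If $A$ is not resolving, an infinite-dimensional family of distributions has the same shorth plot as $P$.*

*(b) Under (R), $P$ is the only probability distribution on $\mathbb R$ with its shorth plot.*

Part (a) needs no assumption on the shape of $f$. In part (b) the competing distributions are arbitrary and may have atoms.

## 3 Asymptotic Results

Let $\mathcal P_n$ be the $\sigma$-field generated by the curves $S_{n,\alpha}$, $\alpha\in A$. For $g\in L^2(P)$ put
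$$\Lambda_n(g)=\frac1n\,\mathbb E\operatorname{Var}\Big(\sum_{i=1}^n g(X_i)\,\Big|\,\mathcal P_n\Big).$$
Suppose $P$ belongs to a one-parameter model that is differentiable in quadratic mean with score $g$. The score of any statistic is then the conditional expectation of $\sum g(X_i)$ given that statistic; see Theorem 7 in Pollard (2011). Thus $\Lambda_n(g)$ is the Fisher information per observation that is lost when only the plot is kept.

**Theorem 2** *(a) If $A$ is not resolving, then $\liminf_{n\to\infty}\Lambda_n(g)>0$ for every $g\in L^2(P)$ that is strictly increasing on $\mathcal S$.*

*(b) Under (R), $\Lambda_n(g)\to0$ for every $g\in L^2(P)$.*

Part (a) requires more than Theorem 1 or a central limit theorem. The corners of the empirical curves reveal individual observations, so these curves carry information that disappears in the limit. We show that even this fine structure does not make up for the loss.

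**Corollary 1** *Under (U) the following are equivalent:*

1. *$A$ is resolving;*
2. *the shorth plot determines $P$ among all distributions;*
3. *$\Lambda_n(g)\to0$ for all $g\in L^2(P)$;*
4. *$\Lambda_n(g)\to0$ for some $g\in L^2(P)$ that is strictly increasing on $\mathcal S$.*

The conditional expectations in Theorem 2 depend on $P$. We next give a reconstruction that uses only two curves, at levels $\alpha$ and $\beta$, under the following assumptions.

**(S)** *$f$ is continuous on $\mathbb R$ and continuously differentiable on $\mathcal S$. For some $\mu\in\mathcal S$, $f'>0$ on $(x_*,\mu)$ and $f'<0$ on $(\mu,x^*)$.*

**(D)** *$\alpha+\beta\le1$, and for some $c>0$ and $1\le\tau<4/3$ the number $\theta=\alpha/(\alpha+\beta)$ satisfies $|j\theta-l|\ge cj^{-\tau}$ for all integers $j\ge1$ and $l$.*

Almost every pair with $\alpha+\beta\le1$ satisfies (D) for every $\tau\in(1,4/3)$. If $\alpha/\beta$ is a quadratic irrational, one can take $\tau=1$.

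Call $(x,y)$ *$\gamma$-admissible* if
$$y-x\ge S_{n,\gamma}(x)\vee S_{n,\gamma}(y).$$
Let $T^+_\gamma(x)$ be the smallest $y$, and $T^-_\gamma(y)$ the largest $x$, for which this holds. The reconstruction has three steps.

1. Put $N=\lceil n^{1/3}\rceil$, $u_1=\alpha$ and $x_1=\lim_{x\to-\infty}(x+S_{n,\alpha}(x))$. For $j<N$ put
$$(x_{j+1},u_{j+1})=\begin{cases}(T^+_\alpha(x_j),\ u_j+\alpha)&\text{if }u_j<\beta,\\ (T^-_\beta(x_j),\ u_j-\beta)&\text{otherwise.}\end{cases}$$
2. Sort the points $(x_j,u_j)$ and interpolate linearly. Let $W$ be the interval on which the interpolant lies in $[\beta/4,\alpha+3\beta/4]$. On $W$, let $\hat F_n$ be this interpolant.
3. If $x$ is to the left of $W$, iterate $T^+_\alpha$ until a point $y\in W$ is reached, say after $\nu$ steps, and put $\hat F_n(x)=\hat F_n(y)-\nu\alpha$. To the right of $W$ use $T^-_\alpha$ and add $\nu\alpha$.

If any part of this construction is undefined, set $\hat F_n=0$.

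**Theorem 3** *Under (S) and (D),*
$$\sup_{x\in\mathbb R}|\hat F_n(x)-F_n(x)|=O\big(n^{-2/(3\tau)}\log^2n\big)\quad a.s.$$

The bound is $o(n^{-1/2})$. Hence $n^{1/2}(\hat F_n-F)$ has the same Brownian bridge limit as the empirical process, and the usual Kolmogorov bands around $\hat F_n$ are asymptotically valid.

For a non-resolving set, no function of the plot is uniformly within $o_{\mathbb P}(n^{-1/2})$ of $F_n$. Such a function would approximate $\int F\,dF_n=1-\int F_n\,dF$ to the same order, and after truncation also in mean square. This contradicts Theorem 2(a) with $g=F$.

## 4 Examples

### 4.1 The Dyadic Levels

Let $A=\{1/8,1/4,1/2,3/4,7/8\}$. By the proof of Theorem 1(a), all densities
$$f(x)\{1+c\cos(16\pi F(x))\},\qquad |c|<1,$$
have the same plot. If $f$ is normal and $c$ is close to 1, this density has at least seven modes. The score in the normal location model is strictly increasing, so Theorem 2(a) applies as well.

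Adding the level $2^{-3/2}$ removes both defects for the normal distribution. The two curves at $\alpha=1/2$ and $\beta=2^{-3/2}$ already suffice. Here $\theta=2-\sqrt2$, and Theorem 3 gives the rate $n^{-2/3}\log^2n$.

### 4.2 Three Levels

No pair in $\{1/2,2^{-1/2},3/4\}$ is resolving, but the triple is. After one step $L=1/2$, and $B$ contains the incommensurable numbers $1/4$ and $2^{-1/2}-1/2$, whose sum is less than $L$. For $\{1/2,2^{-1/2},7/8\}$ the algorithm stops after two steps.

### 4.3 Multimodal Densities

No finite $A$ determines all densities satisfying (M), so some relation between the levels and $\lambda$ is needed. Choose $u\in(0,1)$ with $u\pm\alpha\notin\{0,1\}$ for all $\alpha\in A$. By Hermite interpolation, take $\log q$ to be a nonconstant polynomial with
$$q(u)=q(u\pm\alpha)=1,\qquad q'(u)=0,\qquad q'(u\pm\alpha)=\mp1,\qquad\alpha\in A.$$
Each of the points $v=u$ and $v=u-\alpha$ that lies in $(0,1-\alpha)$ is then a strict local maximum of $D_\alpha$.

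Fix a small $\delta>0$. A sufficiently small smooth change of $Q$, supported sufficiently near $u$, alters $D_\alpha$ only near these maxima. There both the old and the new values exceed $D_\alpha(v\pm\delta)$. An interval of length $\alpha$ containing an altered point also contains $v-\delta$ or $v+\delta$. By (1), the plot does not change.

## 5 Discussion

The work on the shorth plot cited in Section 1 concerns its use and its limit theory. Chandler and Polonik (2022) relate it to modal intervals and depth quantile functions. We know of no earlier result on identification or loss of information at finitely many levels.

The arithmetic ingredient is classical. The role of the length $\alpha+\beta$ for two periods goes back to Fine and Wilf (1965), who also treated continuous functions. Subtractive algorithms for words with several periods appear in Castelli, Mignosi and Restivo (1999), Justin (2000) and Tijdeman and Zamboni (2003). Lemma 1 below is a real-variable form of their reduction, and we claim no novelty for it.

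Since $D_\alpha$ is a moving integral of $q$, there is also a connection with boxcar deconvolution, where Diophantine conditions on the widths are well known (Johnstone and Raimondo, 2004; Pensky and Sapatinas, 2011). Here only running minima of $D_\alpha$ are observed, and the horizontal scale is itself unknown.

The proof of Theorem 2(a) adapts the exchange of local patterns used for self-avoiding walks by Kesten (1963) and Duminil-Copin et al. (2016). Our patterns occupy several distant parts of the sample at once and are built to be invisible in every curve. The exponent $2/3$ in Theorem 3 comes from balancing interpolation error against empirical oscillation, as in Kiefer and Wolfowitz (1976).

We do not determine the size of the loss in Theorem 2(a), which may be small. Neither the rate in Theorem 3 nor the constant $1/4$ in (R) is claimed to be optimal. The positive results exclude densities with flat parts, and the explicit reconstruction is proved only under (S) and (D).

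## 6 Proofs

We begin with three deterministic lemmas. A function $h$ on an interval $J$ *has period $a$* if $h(u+a)=h(u)$ whenever $u,u+a\in J$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1** *(a) If $A$ is resolving, every right-continuous function on $[0,1)$ having all periods in $A$ is constant.*

*(b) Otherwise there is a nonempty finite set $Z\subset(0,1)$ with $(Z\pm\alpha)\cap[0,1]\subset Z$ for all $\alpha\in A$.*

**Proof:** Consider a step $(L,B)\to(L',B')$, so that $L'=L-a\ge a$. Restriction to $[0,L']$ is a range-preserving bijection between the functions with period $a$ on $[0,L]$ and those on $[0,L']$. For such a function and $b>a$,
$$h(u+b)=h(u+b-a),\qquad 0\le u\le L-b=L'-(b-a).$$
Hence $h$ has all periods in $B$ if and only if its restriction has all periods in $B'$. The same holds for half-open intervals.

If the algorithm never stops, the successive values of $a$ have sum at most 1 and therefore tend to zero. For each of them, $h$ takes all its values on $[0,a)$. Right-continuity at 0 gives (a).

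If the algorithm stops at $(L,B)$, the indicator of $\{L/2\}$ has all periods in $B$ on $[0,L]$. Extend it backwards through the steps. Each extension is the indicator of a finite set and vanishes at both endpoints, since $h(L)=h(L-a)$. This gives (b). □

In case (b), write $Z=\{p_1<\dots<p_m\}$. For all small $w>0$ the intervals $K_i=[p_i-w,p_i+2w]$ are disjoint subsets of $(0,1)$, and
$$\text{each } K_i\pm\alpha,\ \alpha\in A,\text{ is either some }K_{i'}\text{ or disjoint from }[0,1].\tag{3}$$
If $h_0$ is smooth with support in $(0,w)$, then $h=\sum_i h_0(\cdot-p_i)$ has all periods in $A$ on $[0,1]$. Together with (a), this proves the Monotonicity property of Section 2.

**Lemma 2** *Let $G$ be any distribution and $S=S^G_\alpha$. If $S(x')>S(x)$ for all $x'$ in some interval $(x-\delta,x)$, then*
$$G[x,x+S(x))\le\alpha\le G[x,x+S(x)].$$
*The mirror image of this statement also holds.*

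**Proof:** Every point $x'$ of a minimizing interval for $x$ satisfies $S(x')\le S(x)$. So this interval is $[x,x+S(x)]$. Every shorter interval $[x,y]$ has mass less than $\alpha$. □

Let $V_\alpha$ be the open set of $v\in(0,1-\alpha)$ such that $S_\alpha$ is strictly decreasing near $Q(v)$ or strictly increasing near $Q(v+\alpha)$. For such $v$, the interval that Lemma 2 produces for $P$ is $[Q(v),Q(v+\alpha)]$.

**Lemma 3** *Assume (R). Let $h$ be right-continuous on $[0,1)$, and suppose that for each $\alpha\in A$ we have $h(v+\alpha)=h(v)$ on a dense subset of $V_\alpha$. Then $h$ is a step function with finitely many jumps.*

**Proof:** Suppose first that (U) holds and $A$ is resolving. The derivative $D_\alpha'(v)=q(v+\alpha)-q(v)$ is negative for $v+\alpha\le F(\mu)$, positive for $v\ge F(\mu)$, and strictly increasing in between. So $D_\alpha$ decreases strictly up to some $v_\alpha\in[0,1-\alpha]$ and increases strictly afterwards.

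By (1), $S_\alpha(Q(u))$ equals $D_\alpha(u)$ for $u<v_\alpha$, and $D_\alpha(u-\alpha)$ for $u>v_\alpha+\alpha$. Hence $V_\alpha\supset(0,1-\alpha)\setminus\{v_\alpha\}$. By right-continuity $h$ has period $\alpha$ on $[0,1)$, and Lemma 1 shows that $h$ is constant.

Now assume (M), and let $\alpha<\beta\le\lambda/4$ be incommensurable levels in $A$. Let $c_1<\dots<c_{r-1}$ be the local maxima of $q$ in $(0,1)$, and take $\gamma\in\{\alpha,\beta\}$. The same inspection of $D_\gamma'$ shows that each turning point $z$ of $q$ produces exactly one turning point of $D_\gamma$, of the same kind, in $(z-\gamma,z)$. These points are more than $3\gamma$ apart, and $D_\gamma$ is strictly monotone on the intervals they cut out.

Let $v^*$ be the maximum produced by $c_j$. For $u\in[v^*,v^*+\gamma]$ the minimum in (1) is $D_\gamma(u-\gamma)\wedge D_\gamma(u)$. The first term increases strictly and the second decreases strictly. They cross at a single point $c_j(\gamma)\in(c_j-\gamma,c_j+\gamma)$.

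Put $c_0(\gamma)=0$ and $c_r(\gamma)=1$. The maxima of $D_\gamma$ cut $[0,1-\gamma]$ into $r$ pieces; let $v_j$ be its minimizer on the $j$-th piece. Then
$$S_\gamma(Q(u))=\begin{cases}D_\gamma(u),&c_{j-1}(\gamma)<u<v_j,\\ D_\gamma(u-\gamma),&v_j+\gamma<u<c_j(\gamma).\end{cases}$$
As before, $h$ has period $\gamma$ on $J_j(\gamma)=[c_{j-1}(\gamma),c_j(\gamma))$. The interval $J_j(\alpha)\cap J_j(\beta)$ has length at least $\lambda-2\beta>\alpha+\beta$. By Lemma 1(a), rescaled, $h$ is constant there. By periodicity it is constant on all of $J_j(\alpha)$. □

**Proof of Theorem 1:** (a) Let $h$ be smooth on $[0,1]$ with all periods in $A$, $h(0)=h(1)=0$ and $|h'|<1$. The construction after (3) gives an infinite-dimensional family of such functions. The map $\varphi(u)=u+h(u)$ is an increasing bijection of $[0,1]$ with $\varphi(u+\alpha)=\varphi(u)+\alpha$ for $u\le1-\alpha$. In particular $\varphi(1-\alpha)=1-\alpha$. Therefore, for $0\le u\le z\le1$,
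$$z-u\ge\alpha\iff\varphi(z)-\varphi(u)\ge\alpha .$$
The distribution functions $F$ and $\varphi\circ F$ thus give mass at least $\alpha$ to the same intervals, and so have the same plot.

(b) Let the distribution function $G$ have the same plot as $F$. Put $h(u)=G(Q(u))-u$ on $(0,1)$ and $h(0)=h(0+)$. By Lemma 2, $h(v+\alpha)=h(v)$ whenever $v\in V_\alpha$ and neither $Q(v)$ nor $Q(v+\alpha)$ is an atom of $G$. By Lemma 3, $h$ is a step function. Its jumps are nonnegative, while $h(0)\ge0\ge h(1-)$. Hence $h=0$ and $G=F$. □

**Proof of Theorem 2(b):** Each $\Lambda_n^{1/2}$ is a seminorm bounded by the norm of $L^2(P)$. Thus $H=\{g:\Lambda_n(g)\to0\}$ is a closed linear subspace. We first show that it contains the indicator of $I=[Q(v),Q(v+\alpha)]$ for every $\alpha\in A$ and $v\in V_\alpha$.

By symmetry, assume that $S_\alpha$ is strictly decreasing on $[x-\delta,x]\subset\mathcal S$, where $x=Q(v)$. By (1), $S_\alpha$ is continuous in $\alpha$ at every point of $\mathcal S$. The Glivenko–Cantelli theorem gives $S_{\alpha-\varepsilon}\le S_{n,\alpha}\le S_{\alpha+\varepsilon}$ for small $\varepsilon>0$ and large $n$. By the Continuity property, $S_{n,\alpha}\to S_\alpha$ uniformly on $[x-\delta,x]$, almost surely.

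Let $\hat x_n$ be the leftmost minimizer of $S_{n,\alpha}$ on $[x-\delta,x]$, and put $\hat I_n=[\hat x_n,\hat x_n+S_{n,\alpha}(\hat x_n)]$. The endpoints of $\hat I_n$ converge to those of $I$. On $\{\hat x_n>x-\delta\}$, Lemma 2 gives $|P_n(\hat I_n)-\alpha|\le1/n$. Write $U_n=n^{1/2}(P_n-P)$ and
$$Z_n=n^{1/2}\big(\alpha-P(\hat I_n)\big)1\{\hat x_n>x-\delta\}.$$
This variable is $\mathcal P_n$-measurable. Asymptotic equicontinuity of the empirical process yields $Z_n-U_n(I)\to0$ in probability. The difference is bounded by $1+2\sup_J|U_n(J)|$, the supremum being over intervals. This bound has bounded fourth moments by the Dvoretzky–Kiefer–Wolfowitz inequality. So the convergence holds in mean square, and $1_I\in H$.

If $g$ is orthogonal to $H$, the continuous function $h(u)=\int_0^u g(Q(z))\,dz$ therefore satisfies the assumptions of Lemma 3. It is constant, so $g=0$ almost everywhere. □

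For Theorem 2(a) we find many places in the sample between which observations can be moved without changing the plot. Take $p_1,\dots,p_m$ and $w$ as in (3), and put $r_i=\lfloor np_i\rfloor$ and $M=\lfloor nw\rfloor$. For large $n$ define $m$ disjoint *rows* of observations, and their scaled spacings:
$$Y_{i,t}=X_{(r_i+t)}\quad(0\le t\le M),\qquad \xi_{i,t}=n(Y_{i,t}-Y_{i,t-1})\quad(1\le t\le M).$$
We call $t$ the *position* of $Y_{i,t}$. The *column* $(\xi_{i,t})_{i\le m}$ is

- *rising* if $2i<\xi_{i,t}<2i+1$ for all $i$;
- *falling* if $4m+2-2i<\xi_{i,t}<4m+3-2i$ for all $i$;
- *small* if $\xi_{i,t}<2$ for all $i$.

These types are mutually exclusive, and their entries are less than $4m+1$.

Let $R=12m+4$. A *pattern* consists of $R$ consecutive rising columns, then one or two small columns with sum in $(1,2)^m$, then $R$ falling columns. If the small columns lie between positions $s$ and $s'\in\{s+1,s+2\}$, the $m$ intervals $[Y_{i,s},Y_{i,s'}]$ form the *slot* of the pattern. The slot is *empty* if $s'=s+1$. It is *filled* if $s'=s+2$, in which case each of its intervals has one interior observation.

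Any column of a pattern determines the location of its small columns, so distinct patterns share no column. Consequently, merging the two small columns of a pattern, or splitting a single one, neither creates nor destroys any other pattern.

Let $\nu$ be the number of filled slots. The *skeleton* is the ordered sample with the $m\nu$ interior observations deleted. It determines $\nu$ through its size. It also determines the slots, since its $i$-th row starts at rank $r_i-(i-1)\nu$ and has $M-\nu$ columns. The ordered samples with a given skeleton are exactly those obtained by choosing $\nu$ slots and inserting one interior point into each of their intervals.

**Lemma 4** *For large $n$, the empirical shorth plot is a function of the skeleton.*

**Proof:** Fix $\alpha\in A$ and consider the windows in (2). If $p_{i'}=p_i+\alpha$, then $e=r_{i'}-r_i-k\in\{0,1\}$. By (3), for large $n$ every window having an endpoint in a row, at one of the positions $1,\dots,M-1$, is of the form
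$$J_t=[Y_{i,t},Y_{i',t-e}],\qquad e\le t\le M,$$
for such a pair $i<i'$. We have
$$n(|J_t|-|J_{t-1}|)=\xi_{i',t-e}-\xi_{i,t}.$$

Consider a slot between positions $s$ and $s'$. The increment above exceeds $1$ for $s-R+2\le t\le s$. It is less than $-1$ for $s'+2\le t\le s'+R$. For the at most three values of $t$ in between, its absolute value is less than $4m+1$. Since $R-1=3(4m+1)$,
$$|J_t|\ge|J_{s-R+1}|\vee|J_{s'+R}|,\qquad s\le t\le s'+1.$$
For large $n$ we also have $J_t\subset J_{s-R+1}\cup J_{s'+R}$, so every $x$ is at least as close to one of these two windows as to $J_t$. Neither of the two has an endpoint in a slot. Hence all windows with an endpoint in a slot can be omitted from (2).

Take a second sample with the same skeleton and empirical distribution function $F_n^*$. Evaluate $n(F_n^*-F_n)$ at the observations of the first sample that lie outside the slots. Each row has $\nu$ inserted points in both samples. So the value is zero outside the rows and at positions $0$ and $M$. At $Y_{i,t}$ it is the difference between the two numbers of filled slots preceding that point, which does not depend on $i$.

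If $J_t$ has no endpoint in a slot, no slot lies between positions $t-e$ and $t$. Thus $F_n^*-F_n$ takes the same value at both ends of every retained window. These endpoints belong to both samples, so the window also contains $k+1$ points of the second sample. The curve of the second sample is therefore nowhere larger than that of the first. Interchanging the samples gives equality. □

Call a slot *early* if, for each $i$, its $i$-th interval lies in $Q([p_i-w,p_i+2w/5])$. Call it *late* if these intervals lie in $Q([p_i+3w/5,p_i+2w])$. Let $N_1$ count the filled early slots and $N_0$ the empty late slots.

**Lemma 5** *If $w$ is small enough, then $\mathbb P(N_0\wedge N_1\ge cn)\to1$ for some $c>0$.*

**Proof:** The patterns with a filled slot form a nonempty open set of $m\times(2R+2)$ arrays. Choose a nondegenerate closed box in this set and $\eta>0$ such that the box stays in the set under entrywise multiplication by factors in $[1-\eta,1+\eta]$. Do the same for patterns with an empty slot. These choices depend only on $m$.

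Represent $X_{(j)}=Q(\Gamma_j/\Gamma_{n+1})$, where $\Gamma_j=E_1+\dots+E_j$ and the $E_j$ are independent standard exponential variables. We have $\Gamma_{n+1}/n\to1$ and $\max_{j\le n}|\Gamma_j/\Gamma_{n+1}-j/n|\to0$ in probability. By the mean value theorem and the continuity of $q$, if $w$ is small enough then, with probability tending to one,
$$1-\eta\le\frac{\xi_{i,t}}{q(p_i)E_{r_i+t}}\le1+\eta\qquad\text{for all }i,t.$$

Cut the first third of the columns into disjoint blocks of $2R+2$ columns. On these blocks the arrays $(q(p_i)E_{r_i+t})$ fall in the first box independently, with a fixed positive probability. The law of large numbers gives at least $cn$ filled slots there, with probability tending to one. With probability tending to one they are all early, since $1/3<2/5$. The last third of the columns supplies the empty late slots in the same way. □

**Proof of Theorem 2(a):** Fix $w$ as in Lemma 5. For a slot $\sigma$, let $\pi_\sigma$ be the product of the $P$-probabilities of its $m$ intervals. The ordered sample has density $n!\prod f(x_j)$. Hence, given the skeleton, each set of $\nu$ slots is the filled set with probability proportional to the product of its weights $\pi_\sigma$. Given also this set, the inserted points are independent, each following $P$ conditioned on its interval.

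For early and late slots we have $c\le n^m\pi_\sigma\le C$. Indeed, their intervals have lengths between $1/n$ and $2/n$ and lie in a fixed compact subset of $\mathcal S$.

Given the skeleton, and independently of the rest of the sample, draw uniformly a matching of maximal size between the early and the late slots. Any given early and late slot are matched with probability at least $1/n$. Call a matched pair *split* if exactly one of its slots is filled. By Lemma 5, for large $n$ the expected number of split pairs is at least $\mathbb E(N_0N_1)/n\ge cn$.

Let $\mathcal G$ be generated by the skeleton, the matching, the set of split pairs, and the contents of all slots outside the split pairs. Given $\mathcal G$, the contents of different split pairs are independent. In a split pair $(\sigma,\sigma')$, the early slot $\sigma$ is filled with probability $\pi_\sigma/(\pi_\sigma+\pi_{\sigma'})\in[c,1-c]$.

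If the early slot is filled, the inserted points contribute at most $\sum_i g(Q(p_i+2w/5))$ to $\sum_j g(X_j)$. Otherwise they contribute at least $\sum_i g(Q(p_i+3w/5))$, which is a strictly larger constant. So each split pair adds at least a fixed positive amount to the conditional variance. By Lemma 4, $\mathcal P_n\subset\mathcal G$, and therefore
$$n\Lambda_n(g)\ge\mathbb E\operatorname{Var}\Big(\sum_j g(X_j)\,\Big|\,\mathcal G\Big)\ge cn.\qquad\square$$

Corollary 1 follows from Theorems 1 and 2, using $g=F$ for the implication from 3 to 4.

For Theorem 3 put $\kappa=(\log n)/n$. Almost surely, for large $n$,
$$|P_n(I)-P(I)|\le C\big(\sqrt{\kappa P(I)}+\kappa\big)\quad\text{for all intervals }I.\tag{4}$$
To see this, apply Bernstein's inequality and the Borel–Cantelli lemma to the $O(n^2)$ intervals with endpoints $Q(j/n)$, and enclose a general interval between two of them. From now on we assume (4) and take $n$ large. As in Lemma 3, $v_\gamma$ denotes the minimizer of $D_\gamma$.

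**Lemma 6** *Assume (S) and fix $\gamma\in(0,1)$. Suppose that either $P_n[x,\infty)\ge\gamma$ and $y=T^+_\gamma(x)$, or $F_n(y)\ge\gamma$ and $x=T^-_\gamma(y)$. These points exist and, uniformly over such pairs,*
$$|F_n(y)-F_n(x)-\gamma|\le\frac{C\kappa}{\kappa^{1/3}\vee|F_n(x)-v_\gamma|}.$$

**Proof:** The admissible pairs form a closed set containing all pairs with $P_n[x,y]\ge\gamma$. This gives existence. Extremality gives $P_n[x,y]\le\gamma+1/n$. It remains to bound $d=\gamma-P_n[x,y]$ when $d>0$.

Put $\ell=y-x$. By admissibility there are $t_1\in[x-\ell,x]$ and $t_2\in[x,y]$ with $P_n[t_i,t_i+\ell]\ge\gamma$. Since $f$ is unimodal, $t\mapsto P[t,t+\ell]$ is first nondecreasing and then nonincreasing. So $P[x,y]\ge\min_iP[t_i,t_i+\ell]$, and (4) yields
$$P[x,y]=\gamma+O(\sqrt\kappa).\tag{5}$$

Write $u=F(x)$. By (5), reflecting the line changes $|u-v_\gamma|$ by only $O(\sqrt\kappa)=o(\kappa^{1/3})$. We may therefore assume $f(x)\le f(y)$. Unimodality then gives
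$$\Delta(s):=f(y-s)-f(x-s)\ge0\qquad\text{for all }s\ge0.$$
With $r=x-t_1$, it follows from (4) and the boundedness of $f$ that
$$d\le P_n[x-r,x)-P_n(y-r,y]\le-\int_0^r\Delta(s)\,ds+C\sqrt{\kappa(r\wedge1)}+C\kappa.\tag{6}$$

We next bound $\Delta$ from below. Let $\chi=f\circ Q$ on $(0,1)$ and $\chi=0$ elsewhere. This function is uniformly continuous, and $f=\chi\circ F$. Put $\psi(v)=\chi(v+\gamma)-\chi(v)$. By (S), $0<v_\gamma<F(\mu)<v_\gamma+\gamma<1$. Moreover, $\psi$ is positive on $[0,v_\gamma)$ and negative on $(v_\gamma,1)$, and $\psi'(v_\gamma)<0$. Thus $|\psi(v)|\ge c|v-v_\gamma|$ on $[0,1-\gamma]$.

By (5), $u\le1-\gamma+o(1)$ and $\psi(u)=\Delta(0)+o(1)\ge-o(1)$. Hence $u\le v_\gamma+o(1)$. So $F(y)$ and $u+\gamma$ lie in a fixed compact subinterval of $(0,1)$, where $\chi$ is Lipschitz. Using (5) again,
$$\Delta(0)=|\psi(u)+O(\sqrt\kappa)|\ge c|u-v_\gamma|-C\sqrt\kappa.\tag{7}$$

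There is also a fixed $s_0>0$ such that
$$\Delta(s)\ge c(\Delta(0)+s),\qquad0\le s\le s_0.\tag{8}$$
For $u$ in a small fixed neighbourhood of $v_\gamma$, this follows from $\Delta'(s)=f'(x-s)-f'(y-s)\ge c$. For the remaining $u$, (7) bounds $\Delta(0)$ away from zero, and (8) follows from the uniform continuity of $f$.

If $r\ge s_0$, the right-hand side of (6) is negative for large $n$, contrary to $d>0$. Hence
$$d\le-c\Delta(0)r-cr^2+C\sqrt{\kappa r}+C\kappa.$$
Keep either one of the two negative terms and maximize over $r$. This gives $d\le C\kappa/(\kappa^{1/3}\vee\Delta(0))$. Now use (7) and $F_n(x)=u+O(\sqrt\kappa)$. □

**Proof of Theorem 3:** Write $\varepsilon_n=n^{-2/(3\tau)}\log^2n$. The number $u_j/(\alpha+\beta)$ is the fractional part of $j\theta$. By (D), the points $0,u_1,\dots,u_N,\alpha+\beta$ are at least $cN^{-\tau}$ apart.

Their gaps are at most $\eta_n=CN^{-1/\tau}$. Indeed, Dirichlet's theorem gives coprime $j\le N$ and $l$ with $|j\theta-l|\le1/N$, and (D) forces $j\ge cN^{1/\tau}$. Modulo 1, every multiple of $1/j$ is within $1/j$ of one of $\theta,2\theta,\dots,j\theta$.

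*Step 1.* Put $e_j=|F_n(x_j)-u_j|$. Since $x_1=X_{(\lceil n\alpha\rceil)}$, we have $e_1\le1/n$. Suppose that $j<N$ and $e_1,\dots,e_j\le n^{-1/2}$. The point $u_{j+1}$ is at least $cN^{-\tau}$ from 0 and 1, and $n^{-1/2}=o(N^{-\tau})$. So Lemma 6 applies to the next move, as it did to the earlier ones.

Let $d_i$ be the distance from $u_i$ to $\{v_\alpha,v_\beta+\beta\}$. Lemma 6 and the separation of the $u_i$ give
$$e_{j+1}\le\frac1n+C\sum_{i\le j}\frac{\kappa}{\kappa^{1/3}\vee d_i}\le C\kappa^{2/3}+C\kappa N^\tau\sum_{l=1}^N\frac1l\le C\varepsilon_n.$$
The last inequality uses $1-\tau/3\ge2/(3\tau)$, which holds for $1\le\tau\le2$. Since $\varepsilon_n=o(n^{-1/2})$, the induction continues up to $N$. In particular, the $x_j$ are distinct and ordered in the same way as the $u_j$, so $W$ is well defined.

*Step 2.* Let $a<b$ be neighbouring nodes $x_j$ such that $[a,b]$ meets $W$. Then $F(a),F(b)\in[\beta/8,1-\beta/8]$ and $P[a,b]=O(\eta_n)$. Hence $b-a=O(\eta_n)$. On $[a,b]$, $F$ differs from its chord by $O(\eta_n^2)$, and by (4) the oscillation of $F_n-F$ is $O(\sqrt{\kappa\eta_n})$. Therefore
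$$\sup_W|\hat F_n-F_n|\le\max_je_j+C\eta_n^2+C\sqrt{\kappa\eta_n}=O(\varepsilon_n).$$

*Step 3.* To the left of $W$ we have $F_n\le\beta/4+o(1)<1-\alpha$. By Lemma 6, each application of $T^+_\alpha$ there is defined and raises $F_n$ by $\alpha+O(\kappa^{2/3})$. After a bounded number of moves we reach the first point not to the left of $W$. There $F_n\le\alpha+\beta/4+o(1)$, so this point belongs to $W$.

To the right of $W$ we have $F_n\ge\alpha+3\beta/4-o(1)$. So $T^-_\alpha$ is defined there, and the first iterate not to the right of $W$ has $F_n\ge3\beta/4-o(1)$ and belongs to $W$. In both cases the additional error is $O(\kappa^{2/3})=O(\varepsilon_n)$, uniformly in $x$. □
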